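\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\clip}{\mathrm{clip}}

\title{Curvature-Aware Clipping: Short Proofs of Optimality and Convergence via Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially Private Stochastic Gradient Descent (DPSGD) can clip gradients to an ellipsoid in place of a ball. Xu, Ranbaduge, Rakotoarivelo and Smith identified the ellipsoid that minimizes a bound on the clipping bias at a fixed noise level, and gave a convergence guarantee for the resulting algorithm. We prove both theorems by completing a square. For the optimal clipping matrix, one expansion gives the minimum, its attainment and its uniqueness, with no calculus, convexity, Cauchy--Schwarz inequality or square root of the unknown matrix. For convergence, three short estimates give the original bound with a bias term $32$ times smaller and a wider range of step sizes.
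\end{abstract}

\section{Introduction}
\label{sec:intro}

DPSGD~\citep{abadi2016} protects training data by clipping each per-sample gradient and adding Gaussian noise. Clipping biases the update, and the size of the bias depends on the shape of the clipping region.

Xu \textit{et al.}~\citep{xu2026} choose this shape by solving an optimization problem. Their main theorem says that the optimal clipping matrix is a multiple of $F^{-1/2}$, where $F$ is the second-moment matrix of the gradients. They build the algorithm CA-DPSGD on it and prove a convergence theorem, which is the longest argument in their paper. We treat both results. Their privacy guarantee is a separate reduction to~\citep{abadi2016}, which we do not revisit. \textbf{This note contributes the following:}

\begin{itemize}
\item A proof of the optimal clipping theorem, uniqueness included, that consists of multiplying out one matrix product and taking its trace.
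\item A short proof of the convergence theorem with better constants, for both independent and Poisson sampling.
\item A bound on the clipping bias directly in the Euclidean norm. With it, the convergence bound depends on the clipping matrix only through the objective of the optimal clipping theorem.
\end{itemize}

\section{Related Work}
\label{sec:related}

The matrix problem behind the optimal clipping theorem is classical. It occurs in full-matrix AdaGrad~\citep{duchi2011} and in variational formulas for quantum fidelity~\citep[Theorem~2]{bhatia2019}. In private optimization, AdaCliP~\citep{pichapati2019} solves a diagonal version and GeoClip~\citep{gilani2025} a full-matrix version, with objective and constraint exchanged. The shortest earlier solution we know uses the Cauchy--Schwarz inequality for the Frobenius inner product, as in~\citep[Lemma~A.9]{kwon2025}.

Our tools are known. The matrix identity we use appears, for a different purpose, in~\citep[Lemma~2.1]{zhang2026}, and its remainder is a multiple of a quantum $\chi^2$-divergence~\citep{temme2010}. The descent step is the standard one for biased SGD~\citep[Lemma~2]{ajalloeian2020}, and moment bounds on clipping bias are also standard~\citep[Appendix~F]{das2022}. What we add is their application to these theorems. No cited result is used in the proofs. Appendix~\ref{app:related} compares the arguments step by step.

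\section{Preliminaries}
\label{sec:prem}

We keep the notation of~\citep{xu2026}. The loss is $f(x)=\frac1N\sum_{\xi\in D}f(x;\xi)$ for $x\in\mathbb{R}^d$, with infimum $f^*>-\infty$. The symbol $\E_\xi$ denotes the average over the $N$ points of $D$. At an iterate $x_t$, put
\[
g_{t,\xi}=\nabla f(x_t;\xi),\qquad F_t=\E_\xi[g_{t,\xi}g_{t,\xi}^\top].
\]
For a symmetric positive definite matrix $G$, written $G\succ0$, let $\|g\|_G^2=g^\top Gg$. Then $\E_\xi\|g_{t,\xi}\|_G^2=\Tr(GF_t)$, and in particular $\E_\xi\|g_{t,\xi}\|_2^2=\Tr(F_t)$.

\section{Curvature-Aware Clipping}
\label{sec:theory}

\subsection{Optimal Clipping Geometry}

Fix a radius $C>0$. The clipping map of $G\succ0$ and its bias at $x_t$ are
\[
\clip_G(g,C)=g\min\Bigl\{1,\frac{C}{\|g\|_G}\Bigr\},\qquad
b_G(C)=\E_\xi\bigl[g_{t,\xi}-\clip_G(g_{t,\xi},C)\bigr],
\]
with $\clip_G(0,C)=0$.

\begin{lemma}[Clipping Bias Bound]
\label{lemma:bias}
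Every $G\succ0$ satisfies
\[
\|b_G(C)\|_2^2\le\frac{\Tr(F_t)\,\Tr(GF_t)}{16C^2}
\qquad\text{and}\qquad
\|b_G(C)\|_G\le\frac{\Tr(GF_t)}{4C}.
\]
\end{lemma}

See Appendix~\ref{app:lemma} for the proof. The second inequality is the bias lemma of~\citep{xu2026}, improved by a factor of $4$.

The noise that accompanies $\clip_G$ has covariance $\sigma^2G^{-1}$. Holding its total variance at the DPSGD value $d\sigma^2$ leads Xu \textit{et al.}\ to the problem
\begin{equation}
\label{eq:problem}
\min_{G\succ0}\ \frac{\Tr(GF_t)}{C}\qquad\text{s.t.}\quad\Tr(G^{-1})=d.
\end{equation}

\begin{theorem}[Optimal Clipping Matrix~\citep{xu2026}]
\label{thm:optimal}
If $F_t\succ0$, then Problem~\eqref{eq:problem} has exactly one minimizer,
\[
G_t^\star=\lambda_tF_t^{-1/2},\qquad\lambda_t=\frac{\Tr(F_t^{1/2})}{d},
\]
and the minimum value is $\lambda_t^2d/C$.
\end{theorem}

The proof, in Appendix~\ref{app:optimal}, shows that for feasible $G$ the excess $\Tr(GF_t)-\lambda_t^2d$ is the sum of the squared $G$-norms of the columns of $F_t^{1/2}-\lambda_tG^{-1}$.

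\subsection{The CA-DPSGD Algorithm}
\label{sec:algorithm}

Starting from a fixed $x_0$, the algorithm draws a batch $\mathcal{B}_t$ and performs the update
\begin{equation}
\label{eq:update}
\tilde g_t=\frac1B\sum_{\xi\in\mathcal{B}_t}\clip_{G_t}(g_{t,\xi},C)+w_t,
\qquad w_t\sim\mathcal{N}(0,\sigma^2G_t^{-1}),
\qquad x_{t+1}=x_t-\eta\tilde g_t.
\end{equation}

\noindent\textbf{Clipping Geometry.}
CA-DPSGD sets $G_t=\mathrm{Mean}(v_t^{1/2})\,\mathrm{diag}(v_t^{-1/2})$, where $v_t$ is a second-moment estimate computed from earlier noisy gradients. We allow any rule under which each $G_t\succ0$ is determined by the past and satisfies $\Tr(G_t^{-1})=d$.

\smallskip
\noindent\textbf{Sampling.}
The batch consists of $B\ge1$ independent uniform draws from $D$, as in the convergence proof of~\citep{xu2026}. We also allow Poisson sampling, in which each point is included independently with probability $B/N$. Given the past, the batch and the noise are independent.

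\section{Theoretical Analysis}
\label{sec:analysis}

\noindent\textbf{Convergence Guarantee.}
The hypotheses are those of~\citep{xu2026}: $L$-smoothness, gradient variance at most $r^2$, and $G_t\succeq\mu I_d$. Appendix~\ref{app:assumptions} states them in full. The third is needed only for the last sentence of the theorem.

\begin{theorem}
\label{thm:convergence}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:var} hold, and let $0<\eta\le\frac1{2L}$. The iterates~\eqref{eq:update} satisfy
\begin{align*}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|_2^2
\le\;&\frac{4(f(x_0)-f^*)}{\eta T}+2L\eta\Bigl(d\sigma^2+\frac{r^2}{B}\Bigr)\\
&+\frac{1}{8C^2T}\sum_{t=0}^{T-1}\E\bigl[\Tr(F_t)\,\Tr(G_tF_t)\bigr].
\end{align*}
Under Assumption~\ref{ass:matrix}, the last term is at most $\frac{1}{8\mu C^2T}\sum_{t=0}^{T-1}\E[\Tr(G_tF_t)^2]$.
\end{theorem}

See Appendix~\ref{app:convergence} for the proof. This contains the convergence theorem of~\citep{xu2026}, which bounds the minimum over $t$ in place of the average, requires $\eta\le\frac{B}{2(2B+1)L}<\frac1{4L}$, and has the constant $4$ in place of $\frac18$. There the random variable $\Tr(G_tF_t)^2$ is printed without an expectation. Appendix~\ref{app:expectation} shows that one must be understood.

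The displayed bound does not involve $\mu$, which itself depends on the choice of $G_t$. So at a given $x_t$ with $F_t\succ0$, the matrix $G_t^\star$ exactly minimizes that step's bias term.

\section{Conclusion}
\label{sec:conclusion}

The optimality and convergence theorems for curvature-aware clipping each follow from one completed square. For optimality, the saving over the Cauchy--Schwarz proof is modest, since that proof is already short. For convergence, the shorter argument also gives a stronger bound. Neither result measures how close the diagonal estimate of CA-DPSGD comes to $G_t^\star$.

\appendix

\section{Additional Discussion of Related Work}
\label{app:related}

\paragraph{Proofs of Optimality.}
Xu \textit{et al.}~\citep{xu2026} introduce a Lagrange multiplier, differentiate $\Tr(G^{-1})$ and solve the stationarity equation. To conclude that the stationary point is a global minimizer, one also needs an argument such as the convexity used in~\citep{bhatia2019}. The Cauchy--Schwarz proof~\citep[Lemma~A.9]{kwon2025} avoids calculus. In our notation it reads
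\[
\Tr(F^{1/2})^2=\Tr\bigl(G^{-1/2}\cdot G^{1/2}F^{1/2}\bigr)^2\le\Tr(G^{-1})\,\Tr(GF).
\]
To obtain Theorem~\ref{thm:optimal} this way, one takes a square root of $G$, applies the inequality, and uses its equality case to identify the minimizers up to a scalar, which the constraint then fixes. Appendix~\ref{app:optimal} replaces these steps by one expansion. Its only inequality is the definition of $G\succ0$, and its only square root is the one in the statement.

Up to scaling, that expansion is the case $Y=F^{1/2}/\lambda$ of the identity
\[
\Tr(G^{-1})-2\Tr(Y)+\Tr(YGY)=\|G^{1/2}(Y-G^{-1})\|_{\mathrm{Frob}}^2,
\]
which Zhang~\citep{zhang2026} uses for $A$-optimal designs. The remainder $\Tr(RGR)$ in Appendix~\ref{app:optimal} is $\lambda^2d$ times the divergence $\chi^2_0$ of~\citep[Eq.~(7)]{temme2010} between $F^{1/2}/(\lambda d)$ and $G^{-1}/d$.

\paragraph{Proofs of Convergence.}
The proof in~\citep{xu2026} splits the mean update into gradient plus bias. It bounds the linear and quadratic terms by two separate Young-type inequalities, collects the coefficients, and converts the bias from the $G_t$-norm to the Euclidean norm. Keeping the mean update whole, as is usual for biased SGD~\citep{ajalloeian2020}, lets the two terms form one square, and Lemma~\ref{lemma:bias} bounds that square directly. AdaCliP~\citep{pichapati2019} and GeoClip~\citep{gilani2025} also have bias terms that are linear in a weighted trace, but they assume batch size one and uniformly bounded gradients.

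\section{Proof of Lemma~\ref{lemma:bias}}
\label{app:lemma}

\begin{proof}
For $u>0$ we have $\frac Cu+\frac u{4C}\ge1$, so $1-\min\{1,\frac Cu\}\le\frac u{4C}$. Apply this with $u=\|g_{t,\xi}\|_G$; zero gradients contribute nothing. For any norm $\|\cdot\|$, the triangle and Cauchy--Schwarz inequalities give
\[
\|b_G(C)\|\le\frac{\E_\xi\bigl[\|g_{t,\xi}\|\,\|g_{t,\xi}\|_G\bigr]}{4C}
\le\frac{\sqrt{\E_\xi\|g_{t,\xi}\|^2\cdot\Tr(GF_t)}}{4C}.
\]
The choices $\|\cdot\|_2$ and $\|\cdot\|_G$ give the two claims.
\end{proof}

\section{Proof of Theorem~\ref{thm:optimal}}
\label{app:optimal}

\begin{proof}
Drop the index $t$. Since $\Tr(F^{1/2})=\lambda d$, the matrix $G^\star$ is feasible. For any feasible $G$, let $R_1,\dots,R_d$ be the columns of the symmetric matrix $R=F^{1/2}-\lambda G^{-1}$. Then
\[
\sum_{i=1}^dR_i^\top GR_i=\Tr(RGR)
=\Tr\bigl(F^{1/2}GF^{1/2}-2\lambda F^{1/2}+\lambda^2G^{-1}\bigr)
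=\Tr(GF)-\lambda^2d.
\]
As $G\succ0$, the left side is nonnegative. It is zero exactly when $R=0$, that is, when $G=G^\star$.
\end{proof}

\section{Assumptions for Convergence Analysis}
\label{app:assumptions}

\begin{assumption}[$L$-Smoothness]
\label{ass:smooth}
The gradient $\nabla f$ is $L$-Lipschitz in the Euclidean norm. Consequently $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|_2^2$ for all $x,y$.
\end{assumption}

\begin{assumption}[Bounded Variance]
\label{ass:var}
Every $x$ satisfies $\E_\xi\|\nabla f(x;\xi)-\nabla f(x)\|_2^2\le r^2$. Consequently $\Tr(F_t)\le\|\nabla f(x_t)\|_2^2+r^2$.
\end{assumption}

\begin{assumption}[Bounded Clipping Matrix]
\label{ass:matrix}
For some $\mu>0$, every $G_t$ satisfies $G_t\succeq\mu I_d$.
\end{assumption}

The constraint $\Tr(G_t^{-1})=d$ implies $G_t\succeq I_d/d$, so clipped gradients have Euclidean norm at most $C\sqrt d$. Also $\E\|w_t\|_2^2=d\sigma^2$. Hence each $x_t$ has a finite second moment, and $\E f(x_t)$ is finite by Assumption~\ref{ass:smooth}.

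\section{Proof of Theorem~\ref{thm:convergence}}
\label{app:convergence}

\begin{proof}
Let $\E_t$ denote expectation given the history before step $t$. Put $a=\nabla f(x_t)$, $m=\E_t\tilde g_t$ and $\nu=d\sigma^2+r^2/B$. Under either sampling scheme, $a-m=b_{G_t}(C)$.

Given the history, $\tilde g_t$ is a sum of independent vectors: the noise, and one term per draw (per data point, under Poisson sampling). Its variance is therefore at most the sum of their second moments. Clipping only shortens a vector, so Assumption~\ref{ass:var} and $B\ge1$ give
\[
\E_t\|\tilde g_t\|_2^2\le\|m\|_2^2+\frac{\Tr(F_t)}{B}+d\sigma^2\le\|m\|_2^2+\|a\|_2^2+\nu.
\]
By Assumption~\ref{ass:smooth} and $2L\eta\le1$,
\begin{align*}
\frac4\eta\bigl(\E_tf(x_{t+1})-f(x_t)\bigr)
&\le-4\langle a,m\rangle+2L\eta\,\E_t\|\tilde g_t\|_2^2\\
&\le-4\langle a,m\rangle+2\|m\|_2^2+\|a\|_2^2+2L\eta\nu\\
&=2\|a-m\|_2^2-\|a\|_2^2+2L\eta\nu.
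\end{align*}
Lemma~\ref{lemma:bias} gives $2\|a-m\|_2^2\le\Tr(F_t)\Tr(G_tF_t)/(8C^2)$. Take expectations and average over $0\le t<T$. The left side telescopes to at least $-4(f(x_0)-f^*)/(\eta T)$, which proves the bound.

Under Assumption~\ref{ass:matrix}, $\mu\Tr(F_t)=\mu\,\E_\xi\|g_{t,\xi}\|_2^2\le\E_\xi\|g_{t,\xi}\|_{G_t}^2=\Tr(G_tF_t)$, which proves the last sentence.
\end{proof}

\section{The Expectation in the Bias Term}
\label{app:expectation}

This example concerns only how to read the convergence bound of~\citep{xu2026}: without an expectation on the right, it can fail with positive probability. Take $d=N=B=1$ and $f(x)=x^2/2$, so that $L=\mu=G_t=1$, $r=f^*=0$ and $\Tr(G_tF_t)^2=x_t^4$. Let $x_0=\sigma=1$, $\eta=10^{-5}$, $T=10^7$ and $C=1/200$.

For $t<T$ we have $\E x_t\ge1-\eta Ct\ge\frac12$, so $\min_{t<T}\E|\nabla f(x_t)|^2\ge\frac14$. The vector $(x_1,\dots,x_{T-1})$ has an everywhere positive density, so $\sum_{t<T}x_t^4\le2$ with positive probability. On that event the printed right side is
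\[
\frac{2}{\eta T}+2\eta+\frac{4}{C^2T}\sum_{t=0}^{T-1}x_t^4\le0.02+0.00002+0.032<\frac14.
\]

\end{document}
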